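# The Minimal Attainable FDR of Membership Inference: Sharp Lower Bounds and a Reversed Role for Ridge Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Lee and Ahn measure the exposure of a ridge regression model by the smallest false discovery rate (FDR) at which their residual-based attack can declare a member, and they find that regularization raises this level. We determine the corresponding level over all attacks. We consider Gaussian linear regression with covariance $\Sigma$, bounded signal-to-noise ratio, training size $n$, dimension $p=O(n)$ and penalty $\lambda\gtrsim n\|\Sigma\|$. A pool of $N$ candidates contains about $k$ members, with $N$ and $k$ polynomial in $n$. We assume that a constant fraction of the training set lies outside the pool and that $k^2/N$ is polynomially smaller than $n$. We prove that the posterior membership odds, given the model and the entire pool, equal an explicit score up to a factor $1+o(1)$, simultaneously for all candidates. When $p\asymp n$ and $N=k^{a+o(1)}$, the minimal attainable FDR is $k^{a-1-\theta+o(1)}$ for $a<1+\theta$, where we also find its exact constant, and it tends to one for $a>1+\theta$. The exponent $\theta$ is explicit and strictly *increasing* in $\lambda$. For a fixed member proportion, the minimal level departs from the prior at $p\asymp n/\log^2N$.

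## 1 Introduction

A membership inference attack (MIA) can do harm by naming even one training record with confidence. Hong, Lee and Ahn [12] capture this risk by treating membership inference as multiple testing and introducing a *minimal attainable FDR level*, below which their sample-level attack makes no discoveries. For ridge regression with leverage $h_i$, null probability $\pi_0=1-\pi_1$ and zero residual bias, their level is

$$
q_i^\star=\Big[1+\frac{\pi_1}{\pi_0(1-h_i)}\Big]^{-1}.\tag{1}
$$

It rises to $\pi_0$ as the penalty $\lambda$ grows. They suggest that a model builder could therefore choose $\lambda$ to disable every FDR-controlled attack.

Formula (1) describes one statistic. We ask how far it can be lowered by an arbitrary adversary, who may examine all candidates jointly. The answer depends on the most exposed of $k$ members, and hence on events of probability about $1/k$. A limiting ROC curve does not describe such events. We need to approximate the full posterior in relative error, uniformly over the pool.

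We do this for Gaussian designs with $\lambda\gtrsim n\|\Sigma\|$. Our lower bounds require a constant fraction of the training set to lie outside the pool. The sharp ones also require the pool's members to be a polynomially small part of the pool or of the training set (Assumptions 1–3). Let $\gamma=p/n\asymp1$ and let $h$ be the mean leverage. We find that the best achievable posterior odds exceed those in (1) by a factor $k^{\theta+o(1)}$, where

$$
\theta=\theta(\gamma,h):=\frac{\gamma-2h+\Delta}{2},\qquad \Delta:=\sqrt{\gamma^2+4\gamma(1-h)}.\tag{2}
$$

Regularization lowers $h$ and so raises $\theta$. It improves the constant in (1) while worsening a polynomial factor.

**Contributions.** Under Assumptions 1–3, we prove the following.

- An explicit per-sample score gives the joint posterior odds of every candidate up to a factor $1+o(1)$. This is an asymptotic form, for a different summary, of the conditional sufficiency assumed in [12].
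- For $p\asymp n$, we obtain the minimal attainable FDR with its exact constant. The largest pool in which a member can be reliably named has size $k^{1+\theta+o(1)}$, and this exponent increases with $\lambda$.
- For fixed $\pi_0$, the minimal level moves from $\pi_0$ to zero at the scale $p\asymp n/\log^2N$.
- For $p\asymp n$ and $\pi_0\to1$, we find the optimal power under marginal FDR control, again with its exact constant.

Our attack keeps its polynomially small FDR when the pool contains the whole training set, as in [12]. Appendix A contains the proofs. Appendix B gives polynomial upper and lower bounds without Assumption 3.

### 1.1 Related work

**Membership inference attacks.** Likelihood-ratio and correlation attacks on empirical means are analyzed in [15, 8, 2]. Azize and Basu [2] also suggest an extension to estimating equations through influence functions. For regression, Cai, Wang and Zhang [4] correlate a sample's score with the estimation error, and our statistic refines that idea. Dorseuil, Atif and Cappé [7] derive the per-sample trade-off of loss-based attacks on least squares. These works examine one target at a time. Golbari et al. [10] attack a pool jointly through stationarity conditions, and test empirically pools that cover only part of the training set. Our lower bounds apply to such joint attacks.

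**Regularization and membership leakage.** Tan et al. [18] show that ridge regularization can increase membership advantage in highly overparameterized regression, for an adversary who does not see the response. Our reversal concerns the extreme tail and the best attack with access to responses and coefficients. It holds at every aspect ratio $\gamma\asymp1$.

**Multiple testing.** The optimality of local FDR ranking is classical [16], and Ahn, Lin and Mei [1] study its joint version in Bayesian linear models. Chi [6] showed that bounded likelihood ratios create a critical FDR level. Jayaraman et al. [14] stressed the importance of rare members in evaluating MIAs.

**Techniques.** The debiased estimator below, and identities of the type in Lemma 12, are known [13, 3]. We derive the form we need by the leave-one-out method [9]. Our change of variables is related to the analysis of objective perturbation [5]. To control the rest of the pool, we use a soft-covering bound in the spirit of [11] and a two-replica argument from the cavity method [17].

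## 2 Setup and performance criteria

### 2.1 Multiple targets and hidden training samples

All samples are drawn independently from

$$
x\sim\mathcal N(0,\Sigma),\qquad y=x^\top\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2),
$$

where $\Sigma\in\mathbb R^{p\times p}$ is positive definite, $\sigma>0$, and $\varepsilon$ is independent of $x$. The pool consists of $N$ candidates $(x_i,y_i)$, with independent indicators $M_i\sim\mathrm{Bernoulli}(\pi_1)$. The training set consists of the candidates with $M_i=1$ and $m$ further *hidden* samples. The released model is

$$
\widehat\beta=(X_{\rm tr}^\top X_{\rm tr}+\lambda I)^{-1}X_{\rm tr}^\top Y_{\rm tr}.
$$

An attack is any randomized function of $\widehat\beta$ and the pool that returns a set of declared members. It may use all distributional parameters and unlimited computation. Lower bounds therefore also cover attacks that see only predictions or use independent reference data.

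Put $k=\pi_1N$, $n=m+k$ and $\gamma=p/n$. Let $h$ be the expected ridge leverage of one sample in a training set of size $\lceil n\rceil$. All parameters may vary as $n\to\infty$, apart from a constant $K$.

**Assumption 1** (Regularity). *$p\le Kn$, $\lambda\ge n\|\Sigma\|/K$, $\beta^\top\Sigma\beta\le K\sigma^2$, $\pi_0\ge1/K$, and $n^{1/K}\le k\le N\le n^K$.*

**Assumption 2** (Hidden samples). *$m\ge n/K$.*

**Assumption 3** (Sparse overlap). *$\pi_1k\le n^{1-1/K}$.*

Assumption 1 includes the scaling $\lambda=\alpha n$ with $\Sigma=I$ from [12], and puts no upper bound on $\lambda$. It implies $0<h\le\gamma$ and, by Jensen's inequality, $1-h\ge(1+K^2)^{-1}$.

The model of [12] is $m=0$. There, distinct subsets of the pool almost surely give distinct fits, so exhaustive search recovers $M$. A useful lower bound against all attacks thus needs some hidden randomness, which Assumption 2 supplies. Assumption 3 allows $k\asymp n$ if members are polynomially rare in the pool. It allows a fixed $\pi_0$ if $N$ is polynomially smaller than $n$.

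### 2.2 Performance criteria

Let $R$ be the number of declared members and $V$ the number of false ones. As usual, $\mathrm{FDR}=\mathbb E[V/\max\{R,1\}]$. We measure power by $\mathrm{TPR}=\mathbb E[R-V]/k$.

**Definition 4** (Joint local FDR). *The joint local FDR $\ell_i$ and the Bayes factor $\mathrm{BF}_i$ are given by*

$$
\ell_i=\mathbb P\big(M_i=0\mid\widehat\beta,(x_j,y_j)_{j\le N}\big)=\frac{\pi_0}{\pi_0+\pi_1\mathrm{BF}_i}.
$$

**Definition 5** (Minimal attainable FDR). *The level $q^\star$ is the infimum of the FDR over all attacks that always declare at least one member.*

Given the observations, the expected false discovery proportion is the average of $\ell_i$ over the declared set. Hence $q^\star=\mathbb E\min_i\ell_i$.

## 3 The joint local FDR

### 3.1 A debiased local FDR attack

Our attack combines the residual with the candidate's alignment with the error of the debiased ridge estimator.

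> **Algorithm 1** Debiased local FDR MIA
>
> **Input:** the pool, $\widehat\beta$, and the parameters $\beta,\Sigma,\sigma,\lambda,n,h$.
>
> 1. Set $v=\sigma^2+(\widehat\beta-\beta)^\top\Sigma(\widehat\beta-\beta)$ and $\zeta=\widehat\beta+\dfrac{\lambda\Sigma^{-1}\widehat\beta}{n(1-h)}-\beta$.
> 2. Set $\rho_i=\dfrac{y_i-x_i^\top\widehat\beta}{(1-h)\sqrt v}$ and $d_i=\dfrac{x_i^\top\zeta}{\sqrt v}$.
> 3. Compute $L_i=L(\rho_i,d_i)$, where $L(\rho,d)=(1-h)^{-1}\exp(\rho d-\gamma\rho^2/2)$.
> 4. Declare the candidate with the largest $L_i$ (*top rule*), or all candidates with $L_i>t$ (*threshold rule*).

For independent standard normals $U_1,U_2$, define two laws of $(\rho,d)$:

$$
\begin{aligned}
F_0&:\quad \rho=U_1/(1-h), & d&=-hU_1+\sqrt{\gamma-h^2}\,U_2,\\
F_1&:\quad \rho=U_1, & d&=(\gamma-h)U_1+\sqrt{\gamma-h^2}\,U_2.
\end{aligned}\tag{3}
$$

Dividing the Gaussian densities gives $dF_1/dF_0=L$. From now on, $c,C>0$ denote constants depending only on $K$, and $n$ is sufficiently large.

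**Proposition 6.** *Under Assumption 1, on an extended probability space there are variables $\widetilde L_i$ such that the pairs $(M_i,\widetilde L_i)$ are i.i.d., $\widetilde L_i$ given $M_i$ has the law of $L$ under $F_{M_i}$, and*

$$
\mathbb P\Big(\max_i|\log L_i-\log\widetilde L_i|>n^{-c}\Big)\le e^{-n^c}.
$$

### 3.2 Sufficiency guarantee

The next result underlies all of our sharp lower bounds.

**Proposition 7.** *Under Assumptions 1–3,*

$$
\mathbb P\Big(\max_i|\log\mathrm{BF}_i-\log L_i|>n^{-c}\Big)\le e^{-n^c}.
$$

The proof inserts a candidate into the training set and shifts the hidden covariates so that $\widehat\beta$ stays exactly the same. This expresses $\mathrm{BF}_i$ as the posterior average of an explicit weight, which depends on one hidden vector. We then show that the pool is unable to predict any direction of that vector's fluctuation. The fluctuation therefore averages out, even for the most extreme candidate.

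## 4 Minimal FDR level and optimal power

### 4.1 Minimal attainable FDR level

With $\theta$ and $\Delta$ as in (2), let

$$
t_k=\frac1{1-h}\left(k\sqrt{\frac{\theta}{\pi\Delta\log k}}\right)^{\theta},\qquad \kappa=\frac{\pi_1}{\pi_0}\,t_k .
$$

**Proposition 8.** *Let Assumptions 1–3 hold and let $\gamma\ge1/K$.*

*(a) If $\kappa\to\infty$, then $(\kappa\min_i\ell_i)^{1/\theta}$ converges in law to a standard exponential variable, and*

$$
q^\star=(1+o(1))\,\Gamma(1+\theta)\,\frac{\pi_0(1-h)}{\pi_1}\left(\frac1k\sqrt{\frac{\pi\Delta\log k}{\theta}}\right)^{\theta}.\tag{4}
$$

*(b) If $\kappa\to0$, then $q^\star\to1$.*

*(c) If $\kappa\to\infty$, the FDR of the top rule is at most the right side of (4). This part does not need Assumptions 2 and 3.*

By the limit law in (a), abstaining does not change the order of the FDR, as long as the attack makes a declaration with probability bounded away from zero. Part (c) includes $m=0$. So in the model of [12], with fixed $\pi_0$ and $p\asymp n$, an adversary who knows the distribution and $\widehat\beta$ attains a polynomially small FDR for every penalty allowed by Assumption 1.

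**Corollary 9.** *Let Assumptions 1–3 hold and let $\gamma\ge1/K$.*

*(a) Suppose that $N=k^{a+o(1)}$ and $\theta\to\theta_\infty$. Then $q^\star=k^{a-1-\theta_\infty+o(1)}$ if $a<1+\theta_\infty$, and $q^\star\to1$ if $a>1+\theta_\infty$.*

*(b) The exponent $\theta$ is strictly increasing in $\lambda$. If $\pi_0$ is fixed and the penalties $\lambda<\lambda'$ have mean leverages $h>h'$, then*

$$
q^\star(\lambda')/q^\star(\lambda)\le k^{-(h-h')+o(1)}.
$$

The score explains the reversal. Its factor $(1-h)^{-1}$ rewards small residuals and is the effect recorded in (1). The most exposed members instead have a large residual together with a large alignment $d_i$ of the same sign. Under $F_1$ the covariance of $\rho$ and $d$ is $\gamma-h$, which regularization increases.

In low dimensions the model does become resistant to inference, at the following scale.

**Proposition 10.** *Let Assumptions 1–3 hold with $\pi_0\in(0,1)$ fixed. If $\sqrt{p/n}\,\log N\to\omega\in[0,\infty]$, then*

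$$
q^\star\to\frac{\pi_0}{\pi_0+\pi_1e^{\omega}}.
$$

### 4.2 Optimal detection power for rare members

An attack that declares the whole pool with probability $q$ has $\mathrm{FDR}\le q$ and $\mathrm{TPR}=q$. To exclude this device we use marginal FDR control, $\mathbb EV\le q\,\mathbb ER$, as in [16].

**Proposition 11.** *Let Assumptions 1–3 hold with $\gamma\ge1/K$ and $\pi_0\to1$. Fix $q\in(0,1)$ and put*

$$
t^\ast=\frac{\pi_0(1-q)}{\pi_1q(1+\theta)}.
$$

*The supremum of the TPR over attacks with $\mathbb EV\le q\,\mathbb ER$ is*

$$
(1+o(1))\,\frac{\theta}{\sqrt{\pi\Delta\log t^\ast}}\,\big((1-h)t^\ast\big)^{-1/\theta}.
$$

*A threshold rule with $t=(1+o(1))t^\ast$ attains it asymptotically.*

## 5 Numerical illustration

For $\Sigma=I$ and $\lambda=\alpha n$, Lemma 12 gives the limiting relation $\alpha=(\gamma-h)(1-h)/h$. The table evaluates the formulas at $\gamma=1$. No simulation is involved.

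| $\alpha$ | $h$ | Level (1) at $\pi_0=0.9$ | Exponent $\theta$ | Critical pool size |
|---|---|---|---|---|
| $1/12$ | $3/4$ | 0.692 | 0.457 | $k^{1.457}$ |
| $1/2$ | $1/2$ | 0.818 | 0.866 | $k^{1.866}$ |
| $9/4$ | $1/4$ | 0.871 | 1.250 | $k^{2.250}$ |
| $\to\infty$ | $0$ | 0.900 | 1.618 | $k^{2.618}$ |

The residual-based level and the optimal exponent rank these four models in opposite orders.

## 6 Discussion

Under Assumptions 1–3, an attack based on two scalar summaries attains the minimal FDR, and joint processing of the pool cannot improve even the leading constant. When $p\asymp n$, the covariance, signal and penalty enter only through the mean leverage, and lower leverage gives a larger exponent.

The results have several limits. When $\pi_0$ is fixed and $k\asymp m$, we bound the exponent but do not determine it (Appendix B). We do not treat $\lambda=o(n\|\Sigma\|)$, where the factor $(1-h)^{-1}$ can itself diverge. The exponent relies on Gaussian tails, and the matching attack knows the data distribution. Finally, the lower bounds do not cover an oracle that receives extra summaries of the true training set, such as its exact leverages.

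## A Proofs

Replace $x$ by $\Sigma^{-1/2}x$ and $y$ by $y/\sigma$. Then $x\sim\mathcal N(0,I)$, $\sigma=1$, $\|\beta\|^2\le K$, and the penalty matrix is $\Lambda=\lambda\Sigma^{-1}\succeq(n/K)I$. For a training sample with design $X$, noise $\varepsilon$ and fit $b$, write

$$
Z=[X,\varepsilon],\quad Q=(X^\top X+\Lambda)^{-1},\quad H=XQX^\top,\quad w=\beta-b,\quad r=Xw+\varepsilon.
$$

Thus $v=1+\|w\|^2$. Let $\widehat w$ be a unit vector parallel to $w$. The normal equations read

$$
X^\top r=\Lambda b=n(1-h)(\zeta+w).\tag{5}
$$

Set $\delta=n^{-\eta/4}$, where $\eta\in(0,1/10]$ is a constant. It is arbitrary until it is chosen in Lemma 15. Call an event *typical* if it fails with probability at most $Ce^{-cn\delta^2}$. By Bernstein's inequality, the training size is typically within $n\delta$ of $n$.

### A.1 Proof of Proposition 6

**Lemma 12.** *Under Assumption 1, consider an i.i.d. training sample of size $n'$, with $|n'-n|\le2n\delta$. Typically $\|Z\|\le C\sqrt n$, $v\le C$, and the following hold up to errors $O(\delta)$:*

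$$
\operatorname{tr}Q=\frac h{1-h},\qquad \frac{\|X\|_F^2}{n^2}=\gamma,\qquad w^\top\zeta=-hv,\qquad\|\zeta\|^2=\gamma v,
$$

$$
\frac{\|r\|^2}n=(1-h)^2v,\qquad\frac{r^\top X\zeta}n=(1-h)(\gamma-h)v,\qquad\frac{\|X\zeta\|^2}n=(\gamma+\gamma^2-2\gamma h)v.
$$

*Proof.* Eliminate $\zeta$ using (5). The left sides, as well as $v$ and $\operatorname{tr}H/n$, are then built from inner products and normalized traces of products of $X/\sqrt n$, $\varepsilon/\sqrt n$, $\beta$ and $nQ$. We have $\|nQ\|\le K$ and $dQ=-Q\,d(X^\top X)\,Q$. Hence each such function $f$ satisfies

$$
|f|+\sqrt n\,\|\nabla_Zf\|_F\le C(1+\|Z\|/\sqrt n)^C.
$$

The convex set $\{\|Z\|\le C\sqrt n\}$ has probability at least $1-e^{-cn}$. By Gaussian concentration, $f$ is typically within $\delta$ of its mean. By the Gaussian Poincaré inequalities, it is within $O(n^{-1/2})$ of its mean in every fixed moment. It remains to compute the means.

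Adding a row changes $\operatorname{tr}H=p-\operatorname{tr}\Lambda Q$ by at most one, so $\mathbb E\operatorname{tr}H/n'=h+O(\delta)$. Mark quantities computed without the first row by $\circ$, and put $r^\circ=y_1-x_1^\top b_\circ$. Then

$$
r_1=\frac{r^\circ}{1+x_1^\top Q_\circ x_1},\qquad b=b_\circ+r_1Q_\circ x_1,\qquad\zeta=\zeta_\circ+r_1\widetilde Qx_1,
$$

where $\widetilde Q=Q_\circ+(I-X_\circ^\top X_\circ Q_\circ)/(n(1-h))$. All errors below are measured in fixed moments. We have $\|\widetilde Q\|=O(1/n)$, so deleting the row changes $b$, $\zeta$ and $\operatorname{tr}Q$ by $O(n^{-1/2})$.

The quadratic forms $x_1^\top Q_\circ x_1$ and $x_1^\top\widetilde Qx_1$ are within $O(n^{-1/2})$ of the corresponding traces. Since $H_{11}=x_1^\top Q_\circ x_1/(1+x_1^\top Q_\circ x_1)$, we get $\mathbb E\operatorname{tr}Q=h/(1-h)+O(\delta)$. It follows that $\operatorname{tr}\widetilde Q=\gamma/(1-h)+O(\delta)$, and so

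$$
r_1=(1-h)r^\circ+O(\delta),\qquad x_1^\top\zeta=x_1^\top\zeta_\circ+\gamma r^\circ+O(\delta).
$$

Let $\bar v,s_1,s_2$ be the means of $v$, $w^\top\zeta$ and $\|\zeta\|^2$. The first row is independent of the others. Hence, up to $O(\delta)$,

$$
\begin{aligned}
\mathbb Er_1^2&=(1-h)^2\bar v, &\mathbb E\,r_1x_1^\top\zeta&=(1-h)(s_1+\gamma\bar v),\\
\mathbb Er_1\varepsilon_1&=1-h, &\mathbb E(x_1^\top\zeta)^2&=s_2+2\gamma s_1+\gamma^2\bar v.
\end{aligned}
$$

Take the expected inner product of (5) with $w$, using exchangeability and $Xw=r-\varepsilon$. This gives $s_1=-h\bar v+O(\delta)$. The inner product with $\zeta$ gives $s_2=\gamma\bar v+O(\delta)$. Substitution, together with $\mathbb E\|X\|_F^2=n'p$, completes the proof. $\square$

*Proof of Proposition 6.* Condition on $M$, with training size $n'$ as in Lemma 12. For other $M$, use an arbitrary coupling. Let $C_0,C_1$ be the covariance matrices in (3).

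Let $\Xi$ be the $n'\times2$ matrix of training pairs $(\rho_j,d_j)$. Left multiplication of $Z$ by an orthogonal matrix preserves its law and the fit. Therefore $\Xi=O(\Xi^\top\Xi)^{1/2}$ for a uniformly distributed orthonormal two-frame $O$. Take an independent $2\times2$ standard Wishart matrix $S$ with $n'$ degrees of freedom. Then $G=OS^{1/2}$ has i.i.d. standard normal entries.

Typically $S/n=I+O(\delta)$ and, by Lemma 12, $\Xi^\top\Xi/n=C_1+O(\delta)$. The matrix square root is $\frac12$-Hölder, so $\Xi=G(C_1^{1/2}+O(\sqrt\delta))$.

Given the training data, the non-member pairs are i.i.d. centered Gaussian, typically with covariance $C_0+O(\delta)$. They can thus be written as $G_i(C_0^{1/2}+O(\sqrt\delta))$, with further independent standard normal rows $G_i$.

Set $\widetilde L_i=L(G_iC_{M_i}^{1/2})$. Except with probability $Ne^{-c\delta^{-1/4}}$, every candidate has $\|G_i\|\le\delta^{-1/8}$. Since $\log L$ is quadratic, all errors are then $O(\delta^{1/4})$. $\square$

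### A.2 Proof of Proposition 7

For a block $B$ of training rows, define

$$
J=I+ww^\top,\qquad g_B=\frac{X_B^\top r_B}{\|r_B\|^2},\qquad\xi_B=Jg_B-w.
$$

Let $\chi_B$ be the projection of $\xi_B-\zeta/((1-h)v)$ onto $w^\perp$. It depends only on $b$ and the rows in $B$.

**Lemma 13.** *In the setting of Lemma 12, let $|B|\ge n/(3K)$. Let $e$ be a unit vector that is conditionally independent of the sample given $b$. Typically,*

$$
\frac{\|r_B\|^2}{|B|}=(1-h)^2v+O(\delta),\qquad \xi_B=\frac{\zeta}{(1-h)v}+\chi_B+O(\delta)\,\widehat w,
$$

$$
\|\chi_B\|^2=\frac p{\|r_B\|^2}-\frac\gamma{(1-h)^2v}+O(\delta),\qquad e^\top\chi_B=O(\delta).
$$

*Proof.* Condition on a typical $Z$ and on $e$, and rotate the rows by an independent uniform orthogonal matrix. This preserves the joint law. It turns $X_B^\top r_B$ into $X^\top Pr$, where $P$ is a uniform projection of rank $|B|$. Write

$$
Pr=\varrho r+\sqrt{\varrho(1-\varrho)}\,\|r\|\,\phi,
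$$

where $\varrho=\|r_B\|^2/\|r\|^2$ and $\phi$ is uniform on the unit sphere of $r^\perp$. Then

$$
g_B=\frac{X^\top r}{\|r\|^2}+\varsigma X^\top\phi,\qquad\varsigma^2=\frac1{\|r_B\|^2}-\frac1{\|r\|^2}.
$$

By concentration on the sphere, typically $\varrho=|B|/n'+O(\delta)$ and $\|X^\top\phi\|^2=p+O(n\delta)$. Likewise, $e^\top X^\top\phi$ and $\widehat w^\top X^\top\phi$ are $O(\delta\sqrt n)$.

By (5) and Lemma 12, $X^\top r/\|r\|^2=(\zeta+w)/((1-h)v)$ and $J(\zeta+w)=\zeta+(1-h)vw$, up to vectors of norm $O(\delta)$. Hence, to the same accuracy,

$$
\xi_B=\frac{\zeta}{(1-h)v}+\varsigma X^\top\phi.
$$

All four claims follow. $\square$

The next lemma adds samples without changing the fit.

**Lemma 14.** *Let $D$ and $S$ be independent i.i.d. samples with joint law $\mathbb P$, and let $B$ be a nonempty block of $D$. Evaluate all residuals at the fit $b$ on $D$, and put $u=X_S^\top r_S$. Obtain $D'$ from $D$ by replacing $X_B$ with $X_B-r_Bu^\top/\|r_B\|^2$, and changing the responses in $B$ so that $r_B$ is preserved. Then the fit on $D'\cup S$ is $b$. Let $Q'$ be its inverse regularized Gram matrix. Under the measure $\Omega\,d\mathbb P$, where*

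$$
\Omega=\frac{\det Q}{\det Q'}\exp\left(u^\top\xi_B-\frac{u^\top Ju}{2\|r_B\|^2}\right),\tag{6}
$$

*the sample $(D',S)$ is i.i.d. from the data distribution.*

*Proof.* First treat $b$ as a free variable. In the coordinates (covariates, residuals, $b$), the map translates $X_B$ by a function of the other coordinates. It is therefore a volume-preserving bijection on $\{r_B\ne0\}$. It also sends the vector $\psi=X^\top r-\Lambda b$ for $D$ to the same vector for $D'\cup S$. Taking $\psi=0$ proves the claim about the fit.

Now use $\psi$ as a coordinate in place of $b$, both before and after the map. These two changes have absolute Jacobians $1/\det Q$ and $1/\det Q'$. In the new coordinates the map fixes $\psi$ and has absolute Jacobian $\det Q/\det Q'$. Its restriction to $\psi=0$ has the same Jacobian and is a bijection between sets of full measure.

Finally, the density of a row is proportional to $\exp(-x^\top Jx/2+rx^\top w-r^2/2)$. Substituting the shift and multiplying over $B$ gives the exponential factor in (6). $\square$

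Split the hidden samples into a block $B$ of size $\lfloor m/2\rfloor$ and its complement $B'$. Write $\chi=\chi_B$.

**Lemma 15.** *Under Assumptions 1–3, one can choose $\eta$, depending only on $K$, so that the following holds conditionally on $M_i=0$. For any vector $e$ generated, possibly at random, from $b$ and the other $N-1$ candidates,*

$$
\mathbb P\big(|e^\top\chi|>C\delta\|e\|\big)\le Ce^{-cn^{0.9}}.
$$

*Proof.* Condition on the number $k'$ of members, with $|m+k'-n|\le2n\delta$. The member set $\mathcal I$ is then a uniform $k'$-subset of the other candidates. Put $\bar\pi=k'/(N-1)$ and $W=(b,Z_B)$. We show that $W$ depends only weakly on these candidates. Let

$$
G=\{\|Z\|\le C\sqrt n,\ \|r_{B'}\|^2\ge cn\}.
$$

This event is typical by Lemmas 12 and 13.

*A bound for groups of members.* For $A\subseteq\mathcal I$, let $S_A$ denote the corresponding samples. Apply Lemma 14 with $S=S_A$ and block $B'$, regarding the actual training sample as the shifted one. Call the weight $\Omega_A$.

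The shift preserves $(W,S_A)$. Let $\mu_j$ be the law of $W$ when $j$ candidates are members. Then $(W,S_A)$ has a positive density $\bar\Omega_A$ with respect to $\mu_{k'-|A|}\otimes\mathrm{Law}(S_A)$, namely the conditional mean of $\Omega_A$ before tilting. In particular, the laws $\mu_j$ are equivalent. The density of $(W,S_A)$ relative to the product of its marginals is

$$
f_A=\Omega_A\cdot\frac{\bar\Omega_A}{\Omega_A}\cdot\frac{d\mu_{k'-|A|}}{d\mu_{k'}}(W).\tag{7}
$$

The last two factors each have mean one under the actual law.

Let $\xi^+$ be $\xi_{B'}$ evaluated on the actual sample. The exponent in (6) equals $u^\top\xi^++u^\top Ju/(2\|r_{B'}\|^2)$, where $u=X_A^\top r_A$. The matrices $Q'^{-1}$ and $Q^{-1}$ differ by rank at most $|A|+2$. On $G$ we also have $Q'^{-1}\preceq C\Lambda\preceq CQ^{-1}$. Therefore, on $G$,

$$
\log\Omega_A\le C\big(1+|A|+\|r_A\|^2+\|X_A\xi^+\|^2\big).
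$$

Rotating the $n_1\ge cn$ rows outside $B'$ preserves $b$, $\xi^+$ and $G$. The restrictions of $r$ and $X\xi^+$ to these rows each have a uniform direction, and on $G$ they have norm at most $C\sqrt{n_1}$. For a uniform unit vector $\phi\in\mathbb R^{n_1}$ and $0<t<1/2$, Jensen's inequality over an independent chi-squared radius gives

$$
\mathbb E\exp(tn_1\|\phi_A\|^2)\le(1-2t)^{-|A|/2}.
$$

By Cauchy–Schwarz, there is thus $s\in(0,1/3]$, depending only on $K$, such that $\mathbb E[1_G\Omega_A^{3s}]\le C^{|A|+1}$. Hölder's inequality in (7) yields

$$
\mathbb E[1_Gf_A^s]\le C^{|A|+1}.\tag{8}
$$

*Averaging over non-members.* Let $f$ be the joint density of $W$ and the other candidates, relative to the product of their marginals. It is the average, over all $k'$-subsets $\mathcal I'$, of the function $f_{\mathcal I}$ evaluated at $(W,S_{\mathcal I'})$. Integrating out the non-members turns this term into $f_{\mathcal I\cap\mathcal I'}$. Also, $\mathbb P(\mathcal I\cap\mathcal I'=A\mid\mathcal I)\le\bar\pi^{|A|}$. Conditional Jensen, subadditivity of $t\mapsto t^s$, and (8) give

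$$
\mathbb E[1_Gf^s]\le\sum_{A\subseteq\mathcal I}\bar\pi^{s|A|}C^{|A|+1}\le C\exp(Ck'\bar\pi^s).\tag{9}
$$

Choose $\eta=\min\{s/K,1/10\}$. Except with probability $e^{-cn^{1-\eta}}$, we have $k'\le3\max\{k,n^{1-\eta}\}$. Assumption 3 gives $k\pi_1^s=k^{1-s}(k\pi_1)^s\le n^{1-\eta}$. Consequently $k'\bar\pi^s\le Cn^{1-\eta}$.

*Change of measure.* Let $E=\{|e^\top\chi|>C\delta\|e\|\}$. Under the product of the marginals, $e$ is conditionally independent of $W$ given $b$. Lemma 13 then gives $E$ probability at most $Ce^{-cn^{1-\eta/2}}$. Splitting according to whether $f\le e^t$ and using (9), we obtain

$$
\mathbb P(E)\le\mathbb P(G^c)+Ce^{Cn^{1-\eta}-st}+Ce^{t-cn^{1-\eta/2}}.
$$

Take $t$ to be a sufficiently large multiple of $n^{1-\eta}$, and average over $k'$. $\square$

*Proof of Proposition 7.* Fix $i$, and let $\mathbb P_0$ be the law of all variables given $M_i=0$. In this proof, $x$ denotes the covariate of candidate $i$, and the unsubscripted $r$ denotes its scalar residual at $b$.

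Apply Lemma 14, conditionally on the other indicators, with block $B$ and with $S$ equal to this candidate. Define $d\mathbb P_1=\Omega\,d\mathbb P_0$. The shift changes only hidden samples, so it preserves the adversary's view $\mathcal O=(b,\text{pool})$. Under $\mathbb P_1$, this view has its law given $M_i=1$. Hence

$$
\mathrm{BF}_i=\mathbb E_0[\Omega\mid\mathcal O].\tag{10}
$$

The rank-two determinant formula gives

$$
\frac{\det Q}{\det Q'}=(1-r\,x^\top Qg_B)^2+x^\top Qx\left(1+\frac{r^2}{\|r_B\|^2}-r^2g_B^\top Qg_B\right).\tag{11}
$$

*Step 1: transferring small probabilities.* We claim that, for every event $E$ and every $1\le t\le n^{1/4}$,

$$
\mathbb P_1(E)\le Ce^{-ct^2}+Ce^{Ct^2}\,\mathbb P_0(E)^{1/2}.\tag{12}
$$

Let $G_0=\{\|Z\|+\|x\|\le C\sqrt n,\ \|r_B\|^2\ge cn,\ |r|\le t\}$. Under $\mathbb P_1$ the shifted sample is i.i.d., and it satisfies these bounds except with probability $Ce^{-ct^2}$. This follows from Lemmas 12 and 13, together with the fact that a training residual is no larger in absolute value than its conditionally Gaussian leave-one-out residual. Undoing the shift preserves residuals and changes $Z$ by $O(t)$ in operator norm. Thus $\mathbb P_1(G_0^c)\le Ce^{-ct^2}$, after enlarging the constant in $G_0$.

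On $G_0$ we have $\|g_B\|+\|\xi_B\|\le C$, and (11) gives $\Omega\le Ce^{t|x^\top\xi_B|}$. Under $\mathbb P_0$, $x$ is independent of $\xi_B$. Hence $\mathbb E_0[\Omega^21_{G_0}]\le Ce^{Ct^2}$, and Cauchy–Schwarz proves (12).

*Step 2: isolating the hidden vector.* Put $\tau=\delta^{-1/8}$. Let $G_1$ be the event that the training size is within $2n\delta$ of $n$ and that the conclusions of Lemmas 12 and 13 hold, with $e$ parallel to $\zeta$. It does not involve candidate $i$. Also let

$$
G_2=\{|x^\top Qx-\operatorname{tr}Q|\le\delta\},
$$

$$
G_3=\big\{\max(|r|,|x^\top\widehat w|,|x^\top\zeta|)\le\tau,\ \big|\|x\|^2-p\big|\le n\delta\big\}.
$$

Under $\mathbb P_0$, the events $G_1$ and $G_2$ are typical, the latter by the Gaussian quadratic-form bound. The event $G_3$ is $\mathcal O$-measurable and satisfies $\mathbb P_0(G_3^c)\le Ce^{-c\tau^2}$. On $G_3$ we have $|\log L_i|\le C\tau^2$.

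On $G_1\cap G_2\cap G_3$, the ratio (11) is $(1-h)^{-1}+O(\delta)$. Substituting Lemma 13 into (6) gives

$$
\Omega=e^{O(\delta\tau^2)}L_i\,\mathcal E,\qquad\mathcal E:=\exp\big(r\,x^\top\chi-r^2\|\chi\|^2/2\big).\tag{13}
$$

Define $\Psi=\mathbb E_0[1_{G_1}\mathcal E\mid\mathcal O]$. On $G_3$, formulas (10) and (13) give $\mathrm{BF}_i=e^{O(\delta\tau^2)}L_i\Psi$, up to an error of at most

$$
\mathbb E_0[\Omega1_{(G_1\cap G_2)^c}\mid\mathcal O]+2L_i\,\mathbb E_0[\mathcal E1_{G_1\setminus G_2}\mid\mathcal O].
$$

The first term has mean at most $Ce^{-c\sqrt n}$, by (12) with $t=n^{1/4}$. Restricted to $G_3$, the second has mean at most $Ce^{C\tau^2}\mathbb P_0(G_2^c)^{1/2}\le Ce^{-c\sqrt n}$. Since $L_i\ge e^{-C\tau^2}$ on $G_3$, Markov's inequality shows that the error is at most $\delta L_i$, except with probability $Ce^{-c\tau^2}$.

*Step 3: averaging the hidden vector.* Condition on $b$ and the other candidates. Let $\nu$ be the conditional law of $\chi$ restricted to $G_1$. It is a subprobability measure supported on $\{\|\chi\|\le C\}\cap w^\perp$.

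Apply Lemma 15 with $e$ an independent draw from the conditional law of $\chi$. By Markov's inequality, except with probability $Ce^{-cn^{0.9}}$, the measure $\nu$ has mass at least $1-\delta$ and

$$
(\nu\otimes\nu)\big(|\chi^\top\chi'|>C\delta\big)\le e^{-cn^{0.9}}.\tag{14}
$$

Condition also on $r$, with $|r|\le\tau$. The projection $x^\perp$ of $x$ onto $w^\perp$ remains standard Gaussian, and $\Psi=\int\mathcal E\,d\nu$ is a function of $x^\perp$. Its mean is $1+O(\delta)$. By (14),

$$
\operatorname{Var}\Psi=\iint\big(e^{r^2\chi^\top\chi'}-1\big)\,d\nu\,d\nu\le C\tau^2\delta.
$$

On the ball $\|x^\perp\|\le C\sqrt n$ we have $\mathcal E\le e^{C\tau\sqrt n}$, and $\tau\sqrt n=o(n^{0.9})$. So (14) also gives, on this ball,

$$
\|\nabla\Psi\|^2=r^2\iint\chi^\top\chi'\,\mathcal E(\chi)\mathcal E(\chi')\,d\nu\,d\nu\le C\tau^2\delta\,(\Psi^2+1).
$$

Thus $\log(1+\Psi)$ is $C\tau\sqrt\delta$-Lipschitz on a ball of probability at least $1-e^{-cn}$. By the variance bound, its median is $\log2+O(\tau\sqrt\delta)$. Gaussian concentration yields

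$$
\Psi=1+O(\tau^2\sqrt\delta)=1+O(\delta^{1/4}),
$$

except with probability $Ce^{-c\tau^2}$.

We have shown that $|\log\mathrm{BF}_i-\log L_i|>C\delta^{1/4}$ has $\mathbb P_0$-probability at most $Ce^{-c\tau^2}$. By (12) with $t=\sqrt\tau$, its $\mathbb P_1$-probability is at most $Ce^{-c\tau}$. A union bound over the $N\le n^K$ candidates finishes the proof. $\square$

### A.3 Proof of Proposition 8 and Corollary 9

*Proof of Proposition 8.* It suffices to argue along subsequences on which $(\gamma,h)$ converges. Under $F_1$, the quantity $2\log((1-h)L)$ is a quadratic form in $(U_1,U_2)$ with matrix

$$
\begin{pmatrix}\gamma-2h&\sqrt{\gamma-h^2}\\ \sqrt{\gamma-h^2}&0\end{pmatrix}.
$$

Its eigenvalues are $\theta$ and $-\theta'$, where $\theta'=\Delta-\theta$. Since $\theta\theta'=\gamma-h^2\ge\gamma(1-h)$, both $\theta$ and $\theta'$ are bounded away from zero and infinity.

Diagonalize, condition on the coordinate with negative eigenvalue, and use $\mathbb P(U_1^2>y)\sim\sqrt{2/(\pi y)}\,e^{-y/2}$. Since $\mathbb Ee^{-\theta'U_2^2/(2\theta)}=\sqrt{\theta/\Delta}$, dominated convergence gives

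$$
F_1(L>t)\sim\frac\theta{\sqrt{\pi\Delta\log t}}\big((1-h)t\big)^{-1/\theta},\qquad t\to\infty.\tag{15}
$$

Under $F_1$, given $L>t$, the ratio $L/t$ therefore tends to a Pareto variable with tail $y^{-1/\theta}$. Its reciprocal has mean $1/(1+\theta)$, so

$$
F_0(L>t)=\mathbb E_{F_1}[L^{-1};L>t]\sim\frac{F_1(L>t)}{(1+\theta)t}.\tag{16}
$$

By (15), $kF_1(L>t_k)\to1$. Let $Y=\max_i\widetilde L_i$ and $\widetilde\ell=\pi_0/(\pi_0+\pi_1Y)$. Propositions 6 and 7 give $\min_i\ell_i=(1+O(n^{-c}))\widetilde\ell$ outside an event of probability $2e^{-n^c}$. In particular,

$$
q^\star=(1+o(1))\,\mathbb E\widetilde\ell+O(e^{-n^c}).\tag{17}
$$

(a) For fixed $y>0$, formulas (15) and (16) give

$$
N\,\mathbb P(\widetilde L_1>yt_k)=kF_1(L>yt_k)\,(1+O(1/\kappa))=y^{-1/\theta}+o(1).
$$

Hence $(t_k/Y)^{1/\theta}$ tends in law to a standard exponential variable. So does $(\kappa\widetilde\ell)^{1/\theta}$, because $\kappa\widetilde\ell=(1/\kappa+Y/t_k)^{-1}$.

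For uniform integrability, note that $\kappa\widetilde\ell\le\kappa\le Kt_k$. For $1\le y\le Kt_k$, (15) and monotonicity give

$$
\mathbb P(\kappa\widetilde\ell>y)\le\exp\big(-kF_1(L>t_k/y)\big)\le\exp(-cy^{1/\theta}).
$$

Therefore $\kappa\,\mathbb E\widetilde\ell=\Gamma(1+\theta)+o(1)$. Since $\kappa\le n^C$, the last term of (17) is negligible, and (4) follows.

(b) For fixed $\epsilon>0$, put $t=\epsilon\pi_0/\pi_1$, so that $t/t_k\to\infty$. Then

$$
\mathbb P(Y>t)\le(1+1/\epsilon)\,kF_1(L>t)\to0.
$$

Thus $\widetilde\ell\to1$ in probability, and (17) applies.

(c) Let $Y'=\max_{j\ge2}\widetilde L_j$. By Proposition 6 alone, the FDR of the top rule is at most

$$
N\pi_0\,\mathbb E\,F_0\big(L\ge e^{-2n^{-c}}Y'\big)+e^{-n^c}.
$$

The ratio $F_0(L\ge e^{-2n^{-c}}t)/F_0(L\ge t)$ tends to one uniformly in $t>0$. For bounded $t$ this follows from continuity of the limiting law, and for large $t$ from (15) and (16). Finally, $N\pi_0\,\mathbb EF_0(L\ge Y')$ is the probability that the largest $\widetilde L_i$ belongs to a non-member. This probability equals $\mathbb E\widetilde\ell$, which was computed in (a). $\square$

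*Proof of Corollary 9.* In (a), $\kappa=k^{1-a+\theta_\infty+o(1)}$, so Proposition 8 applies. For (b), in the original coordinates $\operatorname{tr}H=\sum_j\sigma_j^2/(\sigma_j^2+\lambda)$, where the $\sigma_j$ are the singular values of the design. Hence $h$ is strictly decreasing in $\lambda$. Moreover, $\partial\theta/\partial h=-1-\gamma/\Delta<-1$. For fixed $\pi_0$, (4) gives $q^\star=k^{-\theta+o(1)}$, and the bound on the ratio follows. $\square$

### A.4 Proof of Proposition 10

*Proof.* Formula (17) uses only Propositions 6 and 7, so it holds with no lower bound on $\gamma$.

If $\omega<\infty$, then $h\le\gamma\to0$. Under either law in (3), diagonalization gives

$$
\log L=O(\gamma)+\frac{\sqrt\gamma}2\big((1+o(1))U_1^2-(1+o(1))U_2^2\big),
$$

with deterministic error terms. Among $N$ independent copies, $\max U_1^2=(2+o_{\mathbb P}(1))\log N$. This remains true when the maximum is restricted to copies with $|U_2|\le1$. Hence $\log Y\to\omega$ in probability.

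If $\omega=\infty$, use $\theta'\le C\sqrt\gamma$ and $\theta\theta'\ge c\gamma$, which give $\theta\ge c\sqrt\gamma$. Restricting to members with $|U_2|\le1$ then shows that $Y\to\infty$ in probability. In both cases, bounded convergence in (17) completes the proof. $\square$

### A.5 Proof of Proposition 11

*Proof.* Put $T=R-V$ and $b_q=\pi_1t^\ast/\pi_0=(1-q)/(q(1+\theta))$. Marginal FDR control is equivalent to $b_q\mathbb EV\le\mathbb ET/(1+\theta)$. For any such attack,

$$
\frac\theta{1+\theta}\,\mathbb ET\le\mathbb E[T-b_qV]\le\sum_i\mathbb E(1-\ell_i-b_q\ell_i)_+=\sum_i\mathbb E\big[M_i(1-t^\ast/\mathrm{BF}_i)_+\big].
$$

By Propositions 6 and 7 and the Pareto limit behind (16), the last sum equals

$$
(1+o(1))\,\frac\theta{1+\theta}\,kF_1(L>t^\ast).
$$

The exceptional events are negligible because $F_1(L>t^\ast)$ is at least an inverse power of $n$. Thus $\mathrm{TPR}\le(1+o(1))F_1(L>t^\ast)$.

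Conversely, use the threshold $(1+\epsilon)t^\ast$. Proposition 6, (15) and (16) give

$$
\frac{\mathbb EV}{\mathbb ET}\to\frac q{(1-q)(1+\epsilon)},\qquad\mathrm{TPR}\sim(1+\epsilon)^{-1/\theta}F_1(L>t^\ast).
$$

Let $\epsilon\downarrow0$ sufficiently slowly and apply (15). $\square$

## B Relaxation of Assumption 3

When $\pi_0$ is fixed and the pool contains a constant fraction of the training set, Lemma 15 is unavailable. The minimal attainable FDR is nevertheless polynomial in $k$.

**Proposition 16.** *Let Assumptions 1 and 2 hold, with $\gamma\ge1/K$ and $\pi_0\in(0,1)$ fixed. Then*

$$
k^{-\theta(p/m,\,h)-o(1)}\le q^\star\le k^{-\theta(p/n,\,h)+o(1)}.
$$

*In particular, $q^\star=k^{-\theta(p/n,\,h)+o(1)}$ whenever $k=o(n)$.*

*Proof.* The upper bound is Proposition 8(c). For the lower bound, take $\eta=1/10$, and repeat Step 1 and the derivation of (13) with $B$ equal to all hidden samples. Neither uses Lemma 15.

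Let $G=G_1\cap G_2\cap G_3$. By (12), $\mathbb P_1(G^c)\le e^{-n^c}$. Put $\gamma^\sharp=p/m$ and $d^\sharp=d_i+(1-h)\sqrt v\,x^\top\chi$. On $G$, formula (13) and Lemma 13 give

$$
\Omega\le\frac2{1-h}\exp\big(\rho_id^\sharp-\gamma^\sharp\rho_i^2/2\big).
$$

Under $\mathbb P_0$, given training data in $G_1$, the pair $(\rho_i,d^\sharp)$ is centered Gaussian. By Lemmas 12 and 13, its covariance is within $O(\delta)$ of that of $F_0$ with $\gamma^\sharp$ in place of $\gamma$.

Pass to a subsequence on which the parameters converge, and fix $0<s<1/\lim\theta(\gamma^\sharp,h)$. In the limiting Gaussian model, the diagonalization in Section A.3 shows that $\mathbb E_{F_0}L^{1+s}=\mathbb E_{F_1}L^s$ is finite. This Gaussian integral stays bounded under small perturbations of the parameters. Hence $\mathbb E_0[\Omega^{1+s}1_G]\le C_s$.

Write $P_t=\mathbb P_1(\mathrm{BF}_i>t)$. Then $\mathbb P_0(\mathrm{BF}_i>t)\le P_t/t$, and Hölder's inequality gives

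$$
P_t\le e^{-n^c}+C_s(P_t/t)^{s/(1+s)}.
$$

Thus $P_t\le2e^{-n^c}+C_s't^{-s}$. By a union bound, $\max_i\mathrm{BF}_i\le C_s''N^{1/s}$ with probability at least $1/2$. Therefore $q^\star\ge c_sN^{-1/s}$. Since $N\asymp k$, letting $s$ increase to its upper limit proves the lower bound. $\square$
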